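# Saddle Points in Abstract Multiobjective Optimization under Convexity along Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cone-constrained vector optimization problem in Banach spaces, both cones having nonempty interior. Weakly efficient solutions are known to be saddle points of a real-valued Lagrangian under Slater's condition and generalized subconvex-likeness. The latter means that a certain image cone is convex. We require convexity only of the sections of this cone parallel to a given family of planes, each spanned by two positive vectors. We determine exactly the families for which the saddle point theorem remains true. With $p$ objectives and $m$ inequality constraints, $p+m-1$ suitably chosen planes suffice, and fewer never do. The image cone itself may be nonconvex. The proof rests on an alternative theorem that holds for every family of such planes. We also derive second order necessary conditions with a single multiplier.

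**Keywords.** Multiobjective optimization, saddle point conditions, alternative theorems, generalized convexity, directional convexity, second order conditions.

## 1. Introduction and Formulation of the Problem

Saddle point conditions describe optimal solutions without using derivatives. Their necessity is usually proved by separating two convex sets, and much work has gone into weakening the assumptions on the data that provide these sets.

The alternative theorem of Fan, Glicksberg and Hoffman [3] was extended to convexlike functions (see Jeyakumar [8]) and to generalized subconvex-like functions by Yang [16]. Dos Santos, Rojas-Medar and de Oliveira [13] used Yang's theorem to characterize weak efficiency by saddle points. Related classes are the nearly subconvexlike maps of Yang, Li and Wang [17] and the maps of Sach [12]. For solid cones, all these assumptions force the closed cone generated by the image and the positive cone to be convex. Gutiérrez [7] and Zeng [18] treat quasi interiors and generalized equality constraints, again under assumptions of convexlike type.

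There are also necessary and sufficient criteria; see Flores-Bazán, Hadjisavvas and Vera [4], Flores-Bazán and Mastroeni [5], and Ruiz Galán [11]. They concern the convex hull of the image, that is, combinations of more than two points. Being equivalent to the conclusion, they do not tell which two-point convexity inequalities are enough to obtain it. The aim of this paper is to answer that question for convexity along planes spanned by positive vectors.

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in -K,\quad x\in S. \tag{P}
$$

Here $E,F,G$ are Banach spaces, $\emptyset\ne S\subset E$, $f:S\to F$ and $g:S\to G$. The cones $Q\subsetneq F$ and $K\subset G$ are closed and convex with nonempty interior; only in Theorem 3.3 may $\operatorname{int}K$ be empty. A feasible point $\bar x$ is *weakly efficient* if no feasible $x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$. *Slater's condition* means that $g(\tilde x)\in-\operatorname{int}K$ for some $\tilde x\in S$. We write (PF) for the case $Q=\mathbb R^p_+$, $K=\mathbb R^m_+$.

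Theorem 3.2 of [13] gives a saddle point at a weakly efficient $\bar x$ if Slater's condition holds and $(f-f(\bar x),g)$ is generalized subconvex-like. We impose the convexity inequality only on pairs of points of the image cone whose difference lies in a plane of a prescribed family $\mathcal P$. Each plane is spanned by two elements of $Q\times K$. Our main result (Theorems 3.1 and 3.2) is the following.

> The saddle point theorem holds for all such problems if and only if any two linearly independent elements $(r,v),(r',v')$ of $Q^*\times K^*$, with $r,r'\neq0$, remain linearly independent on some plane of $\mathcal P$.

For (PF) it is therefore enough, after arbitrary positive rescalings, to average two components at a time, one of them an objective. The other components need only stay below the larger of their two values. Example 3.1 shows that this goes beyond the classes of [12, 13, 16, 17].

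The closest earlier result in method is a theorem of Kirchheim and Kristensen [9]: a positively homogeneous real function on a finite dimensional space that is convex along a spanning set of directions has a linear minorant. In terms of the epigraph, this concerns planes that all contain the vertical line. We borrow from their work the idea of translating to infinity along a direction of convexity. Our use of a maximal cone parallels the proof of the Hahn–Banach theorem by minimal sublinear functionals [14]. To our knowledge, the treatment of arbitrary families of positive planes, the exact criterion and the application to (P) are new.

Section 2 contains the definitions and the alternative theorem. Saddle point conditions are established in Section 3, and second order necessary conditions in Section 4.

## 2. Preliminaries

In this section $Z$ is a Banach space, $D\neq Z$ is a closed convex cone, and $e\in\operatorname{int}D$. The dual cone is

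$$D^*=\{\lambda\in Z^*:\langle\lambda,d\rangle\ge0\ \ \forall d\in D\}.$$

Its nonzero elements are strictly positive on $\operatorname{int}D$. Other cones are not assumed to be convex.

**Lemma 2.1.** *If $W+D\subset W$, then $\operatorname{cl}W=\bigcap_{\varepsilon>0}(W-\varepsilon e)$.*

*Proof.* The inclusion $\supset$ is clear. Let $z\in\operatorname{cl}W$. The neighborhood $z+\varepsilon e-\operatorname{int}D$ of $z$ meets $W$, so $z+\varepsilon e\in W+D\subset W$. □

### 2.1. Generalized subconvex-like functions along planes

Sets that are convex in prescribed directions are classical; see [10].

**Definition 2.1.** A *positive plane* is a two-dimensional subspace of $Z$ spanned by two elements of $D$. Given a family $\mathcal P$ of positive planes, a set $W$ is *convex along $\mathcal P$* if $[z,z']\subset W$ whenever $z,z'\in W$ and $z-z'\in P$ for some $P\in\mathcal P$.

This property is preserved by translations, intersections and unions of chains. By Lemma 2.1, it passes from $W$ to $\operatorname{cl}W$ when $W+D\subset W$. From now on $\mathcal P$ denotes a family of positive planes.

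For $\varphi:S\to Z$ put

$$W(\varphi)=\{\rho\varphi(x)+d:\ \rho>0,\ x\in S,\ d\in D\},\qquad \Gamma(\varphi)=\operatorname{cl}W(\varphi).$$

We call $\Gamma(\varphi)$ the *image cone*.

**Definition 2.2.** The function $\varphi$ is *generalized subconvex-like along $\mathcal P$* if the following holds. Whenever $z_1,z_2\in W(\varphi)$, $z_1-z_2\in P\in\mathcal P$, $\alpha\in(0,1)$ and $\varepsilon>0$, there exist $x_3\in S$ and $\rho>0$ such that

$$\varepsilon e+\alpha z_1+(1-\alpha)z_2-\rho\varphi(x_3)\in D. \tag{2.1}$$

Yang's definition, used in [13], requires (2.1) for all pairs $z_1,z_2\in\varphi(S)$. The choice of $e\in\operatorname{int}D$ is immaterial, by Lemma 2.1.

**Lemma 2.2.** *The function $\varphi$ is generalized subconvex-like along $\mathcal P$ if and only if $\Gamma(\varphi)$ is convex along $\mathcal P$. It is generalized subconvex-like in Yang's sense if and only if $\Gamma(\varphi)$ is convex.*

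*Proof.* By Lemma 2.1, solvability of (2.1) for every $\varepsilon$ means that $\alpha z_1+(1-\alpha)z_2\in\Gamma(\varphi)$. This gives both "if" parts.

For the first converse, given $z_1,z_2\in\Gamma(\varphi)$ with $z_1-z_2\in P$, apply Definition 2.2 to the points $z_i+\delta e\in W(\varphi)$ and let $\delta\downarrow0$.

For the second, let $z_i\in\rho_i\varphi(x_i)+D$. Put $s=\alpha\rho_1+(1-\alpha)\rho_2$ and $\beta=\alpha\rho_1/s$. Then

$$\alpha z_1+(1-\alpha)z_2\in s\,[\beta\varphi(x_1)+(1-\beta)\varphi(x_2)]+D\subset\Gamma(\varphi),$$

and convexity follows by taking limits. □

Thus Yang's functions satisfy Definition 2.2 for every $\mathcal P$.

For $D=\mathbb R^N_+$, with unit vectors $e_1,\dots,e_N$, the condition attached to the plane $\operatorname{span}\{e_i,e_j\}$ is explicit. For all $x_1,x_2\in S$, $\rho_1,\rho_2,\varepsilon>0$ and $\alpha\in(0,1)$, there must be $x_3\in S$ and $\rho>0$ with

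$$
\begin{aligned}
\rho\varphi_k(x_3)&\le\alpha\rho_1\varphi_k(x_1)+(1-\alpha)\rho_2\varphi_k(x_2)+\varepsilon, && k\in\{i,j\},\\
\rho\varphi_k(x_3)&\le\max\{\rho_1\varphi_k(x_1),\rho_2\varphi_k(x_2)\}+\varepsilon, && k\notin\{i,j\}.
\end{aligned}\tag{2.2}
$$

Indeed, it suffices to test (2.1) on the smallest vectors $z_1\ge\rho_1\varphi(x_1)$ and $z_2\ge\rho_2\varphi(x_2)$ that agree outside $\{i,j\}$.

### 2.2. A Gordan type alternative theorem

**Definition 2.3.** A nonempty closed cone $\Gamma\ne Z$ is *admissible* if $\Gamma+D\subset\Gamma$ and $\Gamma$ is convex along $\mathcal P$. A nonempty set $\Lambda\subset D^*\setminus\{0\}$ is *flat* if the restrictions of any two of its elements to any $P\in\mathcal P$ are linearly dependent.

For a cone with $\Gamma+D\subset\Gamma$, the three conditions

$$\Gamma\neq Z,\qquad 0\notin\operatorname{int}\Gamma,\qquad \Gamma\cap-\operatorname{int}D=\emptyset$$

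are equivalent, because $\Gamma+\operatorname{int}D\subset\operatorname{int}\Gamma$.

**Lemma 2.3.** *If $\Lambda$ is flat and weak\* compact, then*

$$\Gamma_\Lambda=\{z\in Z:\ \max_{\lambda\in\Lambda}\langle\lambda,z\rangle\ge0\}$$

*is admissible.*

*Proof.* The set $\Gamma_\Lambda$ is a closed cone, is stable under addition of $D$, and omits $-e$.

Let $d\in P\in\mathcal P$, and suppose that $\langle\lambda,d\rangle>0>\langle\mu,d\rangle$ for some $\lambda,\mu\in\Lambda$. By flatness, $\mu=-c\lambda$ on $P$ with $c>0$. Both functionals are nonnegative on two vectors spanning $P$, so both vanish on $P$, a contradiction. Hence $t\mapsto\max_\Lambda\langle\lambda,z+td\rangle$ is monotone for every $z$. This gives convexity along $\mathcal P$. □

The central step is that every admissible cone lies in a cone of this form.

**Lemma 2.4.** *For every admissible cone $\Gamma_0$ there is a flat, convex, weak\* compact set $\Lambda\subset\{\lambda\in D^*:\langle\lambda,e\rangle=1\}$ such that $\Gamma_0\subset\Gamma_\Lambda$.*

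*Proof.* The closure of the union of a chain of admissible cones misses the open set $-\operatorname{int}D$. It is convex along $\mathcal P$ by Lemma 2.1, and so it is admissible. By Zorn's lemma, $\Gamma_0$ lies in a maximal admissible cone $\Gamma$. Put

$$R=\{d\in Z:\ \Gamma+d\subset\Gamma\}.$$

This is a closed convex cone with $D\subset R\subset\Gamma$.

*Step 1: $P\cap\operatorname{int}\Gamma\subset R$ for each $P\in\mathcal P$.* Let $d\in P\cap\operatorname{int}\Gamma$ and $y\in\Gamma$. For large $t\ge1$ we have $y+td=t(d+y/t)\in\Gamma$. Convexity along $\mathcal P$ gives $y+d\in\Gamma$.

*Step 2: if $d\in R\setminus\operatorname{int}\Gamma$, then $-d\in R$.* Since $d\in R$, the sets $\Gamma-td$ increase with $t\ge0$. Their union $W$ is therefore convex along $\mathcal P$. It is also a cone, and $W+D\subset W$.

Suppose that $y-td\in-\operatorname{int}D$ for some $y\in\Gamma$ and $t\ge0$. Then $td\in\Gamma+\operatorname{int}D\subset\operatorname{int}\Gamma$. This is impossible, since neither $0$ nor $d$ is interior to $\Gamma$. Thus $\operatorname{cl}W$ is admissible. By maximality it equals $\Gamma$, and so $\Gamma-d\subset\Gamma$.

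*Step 3: each $P\in\mathcal P$ contains a vector $d_P\neq0$ with $\pm d_P\in R$.* Let $U=P\cap\operatorname{int}\Gamma$, a relatively open subset of $P\setminus\{0\}$.

If $U=\emptyset$, take any nonzero $d_P\in P\cap D$ and apply Step 2.

Suppose that $U\neq\emptyset$. It cannot contain two opposite vectors $\pm d$, because Step 1 would give $0=d+(-d)\in\operatorname{int}\Gamma+R\subset\operatorname{int}\Gamma$. So $U\ne P\setminus\{0\}$. Since $P\setminus\{0\}$ is connected, $U$ has a relative boundary point $d_P\ne0$. Then $d_P\notin\operatorname{int}\Gamma$, while $d_P\in R$ by Step 1 and the closedness of $R$. Step 2 applies again.

*Step 4: conclusion.* Let $\Lambda=\{\lambda\in R^*:\langle\lambda,e\rangle=1\}$. This set is convex and weak\* closed. It is bounded because $e\in\operatorname{int}R$, and hence it is weak\* compact. All its elements vanish at $d_P$, so any two are dependent on the two-dimensional space $P$.

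Let $z\in\Gamma$. Then $-z\notin\operatorname{int}R$, since otherwise $0\in\Gamma+\operatorname{int}R\subset\operatorname{int}\Gamma$. Separating $-z$ from $\operatorname{int}R$ and normalizing, we find $\lambda\in\Lambda$ with $\langle\lambda,z\rangle\ge0$. Thus $\Lambda\ne\emptyset$ and $\Gamma\subset\Gamma_\Lambda$. □

**Theorem 2.1** (Alternative theorem). *Let $\mathcal P$ be any family of positive planes, and let $\varphi:S\to Z$ be generalized subconvex-like along $\mathcal P$. Exactly one of the following holds:*

- a) *$\varphi(x)\in-\operatorname{int}D$ for some $x\in S$;*
- b) *there is a flat, convex, weak\* compact set $\Lambda$ such that $\max_{\lambda\in\Lambda}\langle\lambda,\varphi(x)\rangle\ge0$ for all $x\in S$.*

*Proof.* The statements exclude each other, because the elements of $\Lambda$ are negative on $-\operatorname{int}D$. If a) fails, then $W(\varphi)$ and its closure miss $-\operatorname{int}D$. By Lemma 2.2, $\Gamma(\varphi)$ is admissible, and Lemma 2.4 gives b). □

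For $\mathcal P=\emptyset$ this is the usual nonconvex scalarization, as in [6]. As planes are added, the flat sets shrink. For coordinate planes the effect can be measured exactly.

**Corollary 2.1.** *Let $H$ be a graph on $\{1,\dots,N\}$ with independence number $a(H)$. Suppose that $\varphi:S\to\mathbb R^N$ satisfies (2.2) for each edge $\{i,j\}$, and that no $x$ makes all the $\varphi_k(x)$ negative. Then there are $s\le a(H)$ nonzero vectors $\lambda^1,\dots,\lambda^s\in\mathbb R^N_+$ with*

$$\max_{1\le c\le s}\langle\lambda^c,\varphi(x)\rangle\ge0\qquad\forall x\in S.$$

*For every $H$, some such $\varphi$ requires $a(H)$ vectors.*

*Proof.* Take $\Lambda$ from Theorem 2.1. By convexity, some $\lambda\in\Lambda$ has a support $J$ containing the supports of all elements of $\Lambda$. Let $J_1,\dots,J_s$ be the connected components of the subgraph induced on $J$. Choosing one vertex in each gives an independent set, so $s\le a(H)$. Let $\lambda^c$ agree with $\lambda$ on $J_c$ and vanish elsewhere.

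For $\mu\in\Lambda$, flatness gives $\mu_i/\lambda_i=\mu_j/\lambda_j$ along each edge in $J$. Hence $\mu$ is a nonzero nonnegative combination of the $\lambda^c$, and the inequality follows.

For sharpness, let $I$ be an independent set of size $a(H)$. The set $\{e_k:k\in I\}$ is flat. By Lemmas 2.2 and 2.3, the inclusion map of $S=\{z:\max_{k\in I}z_k\ge0\}$ satisfies the hypotheses. For $k\in I$, consider the point of $S$ with $k$th coordinate $0$ and all others $-1$. The inequality at this point forces some $\lambda^c$ to be a multiple of $e_k$. □

### 2.3. Second order derivatives

For a real function $L$, the derivative of Cominetti and Correa [2] is

$$L^{\circ\circ}(x;u,w)=\limsup_{y\to x,\ s,t\downarrow0}\frac{L(y+su+tw)-L(y+su)-L(y+tw)+L(y)}{st}.$$

For a vector function $\varphi$, we write $\varphi'(x;u)$ for the one-sided directional derivative. We define $\varphi''(x;u)$, when it exists, by

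$$\varphi(x+tu)=\varphi(x)+t\varphi'(x;u)+\tfrac12t^2\varphi''(x;u)+o(t^2),\qquad t\downarrow0;$$

see, for instance, [15]. Taking $y=x$ and $s=t$ shows that $L^{\circ\circ}(x;u,u)\ge L''(x;u)$ whenever the right side exists.

## 3. Saddle Point Type Conditions

We now take $Z=F\times G$, $D=Q\times K$ and $\varphi=(f-f(\bar x),g)$. The Lagrangian is

$$L_{r,v}(x)=\langle r,f(x)\rangle+\langle v,g(x)\rangle.$$

**Definition 3.1** ([13]). A triple $(\bar x,\bar r,\bar v)\in S\times(Q^*\setminus\{0\})\times K^*$ is a *multiple saddle point* if

$$L_{\bar r,v}(\bar x)\le L_{\bar r,\bar v}(\bar x)\le L_{\bar r,\bar v}(x)\qquad\forall v\in K^*,\ \forall x\in S.$$

For feasible $\bar x$, these inequalities are equivalent to

$$\langle(\bar r,\bar v),\varphi(x)\rangle\ge0\qquad\forall x\in S. \tag{3.1}$$

Indeed, each of the two conditions forces $\langle\bar v,g(\bar x)\rangle=0$, on taking $v=0$ or $x=\bar x$ respectively, and then they say the same thing. Clearly (3.1) implies weak efficiency.

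**Definition 3.2.** A family $\mathcal P$ of positive planes is *separating* if any two linearly independent elements $(r,v),(r',v')\in Q^*\times K^*$ with $r,r'\ne0$ have linearly independent restrictions to some $P\in\mathcal P$.

This condition does not involve $f$, $g$ or $S$.

**Lemma 3.1.** *Let $\mathcal P$ be separating, and let $\Gamma$ be an admissible cone meeting $F\times(-\operatorname{int}K)$. Then some $(\bar r,\bar v)\in Q^*\times K^*$ with $\bar r\neq0$ is nonnegative on $\Gamma$.*

*Proof.* Take $\Lambda$ from Lemma 2.4. Any element of $\Lambda$ of the form $(0,v)$ is negative on $F\times(-\operatorname{int}K)$. Since $\Gamma\subset\Gamma_\Lambda$, there must be $\lambda=(\bar r,\bar v)\in\Lambda$ with $\bar r\ne0$.

Let $\mu\in\Lambda$ and $\nu=(\lambda+\mu)/2\in\Lambda$. The first component of $\nu$ is positive on $\operatorname{int}Q$, hence nonzero. As $\Lambda$ is flat and $\mathcal P$ is separating, $\lambda$ and $\nu$ are linearly dependent. Both equal $1$ at $e$, so $\nu=\lambda$ and $\mu=\lambda$. Thus $\Lambda=\{\lambda\}$. □

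**Theorem 3.1.** *Let $\mathcal P$ be a separating family of positive planes, and let $\bar x$ be feasible for (P). Assume that Slater's condition holds and that $(f-f(\bar x),g)$ is generalized subconvex-like along $\mathcal P$. Then $\bar x$ is weakly efficient if and only if $(\bar x,\bar r,\bar v)$ is a multiple saddle point for some $\bar r,\bar v$.*

*Proof.* Sufficiency was noted after (3.1). If $\bar x$ is weakly efficient, then $\varphi(S)$ misses $-\operatorname{int}D$, and so does $\Gamma(\varphi)$. By Lemma 2.2 this cone is admissible. It contains $\varphi(\tilde x)\in F\times(-\operatorname{int}K)$, where $\tilde x$ is a Slater point. Lemma 3.1 gives (3.1). □

The condition on $\mathcal P$ cannot be weakened, whatever the spaces and cones.

**Theorem 3.2.** *Suppose that a family $\mathcal P$ of positive planes is not separating. Then there is a problem (P), with $S=E=F\times G$, $f$ continuous and piecewise linear, and $g$ linear, such that:*

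- (i) *Slater's condition holds and $\bar x=0$ is weakly efficient;*
- (ii) *$(f-f(\bar x),g)$ is generalized subconvex-like along $\mathcal P$;*
- (iii) *no triple $(\bar x,\bar r,\bar v)$ is a multiple saddle point.*

*Proof.* There are independent $\lambda=(r,v)$ and $\mu=(r',v')$ in $D^*$, with $r,r'\ne0$, such that $\{\lambda,\mu\}$ is flat. Fix $q\in\operatorname{int}Q$ and normalize so that $\langle r,q\rangle=\langle r',q\rangle=1$. For $x=(y,w)\in F\times G$ put

$$\tau(x)=\max\{\langle\lambda,x\rangle,\langle\mu,x\rangle\},\qquad f(x)=y-\tau(x)q,\qquad g(x)=w.$$

Then $\varphi(x)=x-\tau(x)(q,0)$ and $\tau(\varphi(x))=0$.

Slater's condition is evident. Since $\tau<0$ on $(-\operatorname{int}Q)\times(-K)$, the point $0$ is weakly efficient. This proves (i).

If $\tau(z)\ge0$, then $z=\varphi(z)+\tau(z)(q,0)\in W(\varphi)$. Hence $\Gamma(\varphi)=\{\tau\ge0\}$, and (ii) follows from Lemmas 2.2 and 2.3.

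A pair $(\bar r,\bar v)\in D^*$ satisfying (3.1) is nonnegative on both half-spaces $\{\lambda\ge0\}$ and $\{\mu\ge0\}$. It is then a multiple of both $\lambda$ and $\mu$, so it is zero. This proves (iii). □

Separating families can be very small.

**Corollary 3.1.** *Let $\mathcal Q\subset Q$ be such that each $r\in Q^*\setminus\{0\}$ is positive at some point of $\mathcal Q$. Let $\mathcal D\subset Q\times K$ span a dense subspace of $F\times G$. Then the two-dimensional spaces among*

$$\operatorname{span}\{(q,0),d\},\qquad q\in\mathcal Q,\ d\in\mathcal D,$$

*form a separating family.*

*Proof.* Let $\lambda=(r,v)$ and $\mu=(r',v')$ be elements of $D^*$ that are dependent on each of these planes, with $r\ne0$. Choose $q\in\mathcal Q$ with $\langle r,q\rangle>0$. Then $\langle r,q\rangle\mu-\langle r',q\rangle\lambda$ vanishes on $\mathcal D$, hence everywhere. □

The set $\mathcal Q$ may consist of a single interior point of $Q$. In particular, separating families always exist, so Theorem 3.1 contains [13, Theorem 3.2].

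For a scalar objective and a semidefinite constraint, it is enough to test pairs whose constraint components differ by a matrix of rank at most one. For a scalar objective and a pointwise inequality in $C[0,1]$, it is enough to test differences supported in intervals of any prescribed positive length.

**Corollary 3.2.** *For (PF), number the objectives $1,\dots,p$ and the constraints $p+1,\dots,N$, where $N=p+m$.*

- (a) *A family of coordinate planes is separating if and only if it contains $\operatorname{span}\{e_j,e_k\}$ for all $j\le p$ and $k\neq j$.*
- (b) *The smallest separating family of positive planes has $p+m-1$ members.*

*Proof.* (a) Sufficiency follows from Corollary 3.1 with unit vectors. If the plane with indices $j\le p$ and $k\ne j$ is missing, then the functionals $e_j$ and $e_j+e_k$ are dependent on every remaining coordinate plane.

(b) Apply Corollary 3.1 with $q=(1,\dots,1)\in\mathbb R^p$, $\mathcal Q=\{q\}$ and $\mathcal D=\{(q,0),e_2,\dots,e_N\}$. This gives $N-1$ planes.

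Now let $\mathcal P$ have at most $N-2$ members. Put $\lambda=(1,\dots,1)\in\mathbb R^N$ and choose a nonzero $d_P\in P\cap\ker\lambda$ for each $P$. The annihilator of these vectors has dimension at least two, so it contains some $\eta\notin\mathbb R\lambda$. For small $\varepsilon>0$, the vectors $\lambda$ and $\lambda+\varepsilon\eta$ are strictly positive and independent. Both vanish at each $d_P$, so $\mathcal P$ is not separating. □

The next example shows that the hypothesis of Theorem 3.1 does not force the image cone to be convex.

**Example 3.1.** In $\mathbb R^3$ let

$$U=\{x:\ |x_1-x_3|<x_3/2,\ |x_2-x_3|<x_3/2\},$$

$$a(x)=4|x_1-x_3|+4|x_2-x_3|-x_3,\qquad b(x)=\frac{(x_1-x_3)(x_2-x_3)}{x_3}.$$

Define $h=\max\{a,b\}$ on $U$ and $h=a$ elsewhere.

The function $a$ is convex, and $b=x_1x_2/x_3-x_1-x_2+x_3$ is convex in each variable on $U$. At a nonzero boundary point of $U$ we have $a\ge x_3>x_3/4\ge b$, so $h=a$ nearby. Also $h=a$ on the coordinate axes. Thus $h$ is continuous, positively homogeneous and convex in each variable. Its slopes in the coordinate directions are at most $9$.

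Consider (PF) with $S=\mathbb R^3$ and

$$f(x)=h(x)-9(x_1+x_2+x_3),\qquad g(x)=x.$$

Since $f$ is nonincreasing in each variable, $\bar x=0$ is a solution, and $\Gamma(\varphi)=\{(t,w):t\ge f(w)\}$. This cone is convex along the three planes of Corollary 3.2(a). Slater's condition holds, so Theorem 3.1 applies.

However, $f(1+s,1-s,1)=-27-s^2$ for small $|s|$. Hence $\Gamma(\varphi)$ is not convex, and $\varphi$ is not generalized subconvex-like.

The scaling factors in the definition of $W(\varphi)$ are essential.

**Example 3.2.** Let $S=(-1,1)^2$, $f(x)=-x_1-x_2-x_1x_2$ and $g(x)=x$. As $f$ decreases in each variable, $\bar x=0$ solves (PF), and Slater's condition holds. The set $\operatorname{cl}(\varphi(S)+D)$ is the epigraph of

$$w\mapsto f(\min\{w_1,1\},\min\{w_2,1\}),\qquad w_1,w_2\ge-1,$$

with $f$ given by the same formula. This function is convex in each variable, so the set is convex along the planes of Corollary 3.2(a).

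Nevertheless there is no saddle point at $0$. With $\bar r=1$, stationarity forces $\bar v=(1,1)$, and then $L_{\bar r,\bar v}=-x_1x_2$ is not minimal at $0$.

When all the planes share one objective direction, $K$ may have empty interior and the planes need not be positive. This complement follows from the theorem of Kirchheim and Kristensen [9, Theorem 1.1], in the form quoted in Section 1, by a compactness argument.

**Theorem 3.3.** *Let $K$ be any closed convex cone and let $\bar x$ be weakly efficient. Fix $q\in\operatorname{int}Q$, put $\hat q=(q,0)$, and let $\mathcal D$ span $F\times G$ algebraically. Write $W=W(\varphi)$ and assume that:*

- (i) *$[z_1,z_2]+\varepsilon\hat q\subset W$ whenever $\varepsilon>0$, $z_1,z_2\in W$ and $z_1-z_2\in\operatorname{span}\{\hat q,d\}$ for some $d\in\mathcal D$;*
- (ii) *there is $M>0$ such that $(Mq,w)\in W$ for all $w\in G$ with $\|w\|\le1$.*

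*Then $(\bar x,\bar r,\bar v)$ is a multiple saddle point for some $\bar r,\bar v$.*

*Proof.* Since $-\varphi(\bar x)\in D$, we have $D\subset W$. Put

$$h(z)=\inf\{t\in\mathbb R:z+t\hat q\in W\}.$$

Weak efficiency gives $h(0)=0$. The function $h$ is positively homogeneous, and by (i) it is convex on lines parallel to elements of $\mathcal D$. By (ii) and $q\in\operatorname{int}Q$, there is $C$ with $h\le C\|\cdot\|$.

If $h$ were $-\infty$ at a point, it would be $-\infty$ on each such line through that point. After finitely many steps this would give $h(0)=-\infty$. So $h$ is finite.

Let $Y$ be spanned by finitely many elements of $\mathcal D$. By [9], $h|_Y$ has a linear minorant, whose norm is at most $C$. Extend it to $Z$ with the same norm. A weak\* cluster point $\ell$ of these extensions, as $Y$ increases, satisfies $\ell\le h$ on $Z$.

Since $h(\pm\hat q)=\mp1$, we get $\langle\ell,\hat q\rangle=-1$. Since $h\le0$ on $W\supset D\cup\varphi(S)$, the pair $(\bar r,\bar v)=-\ell$ lies in $D^*$ and satisfies (3.1). Finally $\langle\bar r,q\rangle=1$, so $\bar r\neq0$. □

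## 4. Second Order Conditions

In this section $S$ is open, $\operatorname{int}K\ne\emptyset$, and $\mathcal P$ is a separating family of positive planes. Without some convexity, the multiplier in a second order necessary condition may have to depend on the direction, even for smooth scalar problems [1]. Convexity along $\mathcal P$ is enough to prevent this. The first result extends Theorems 4.1 and 4.2 of [13].

**Theorem 4.1** (Second order necessary conditions). *Let $\bar x$ be weakly efficient for (P). Assume that Slater's condition holds and that $\varphi$ is generalized subconvex-like along $\mathcal P$. Then there is a multiple saddle point $(\bar x,\bar r,\bar v)$, and*

$$L^{\circ\circ}_{\bar r,\bar v}(\bar x;u,u)\ge0\qquad\forall u\in E.$$

*If $f$ and $g$ are Gâteaux differentiable at $\bar x$, then also $\nabla L_{\bar r,\bar v}(\bar x)=0$.*

*Proof.* By Theorem 3.1, $\bar x$ minimizes $L=L_{\bar r,\bar v}$ on $S$, which gives the last assertion. In the definition of $L^{\circ\circ}$ take $y=\bar x-tu$ and $s=t$. The numerator becomes $L(\bar x+tu)-2L(\bar x)+L(\bar x-tu)\ge0$. □

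By Example 3.2, saddle points may be lost when the scaling factors are omitted. A single multiplier for all critical directions still exists in that case, even if convexity along $\mathcal P$ holds only locally.

Call $u$ *critical* if $\varphi'(\bar x;u)+s\varphi(\bar x)\in-D$ for some $s\ge0$. For (PF), this says that the objectives and the active constraints have nonpositive derivatives in the direction $u$.

**Theorem 4.2** (Local version). *Let $\bar x$ be weakly efficient for (P) restricted to an open neighborhood $V\subset S$, and let $f,g$ be directionally differentiable at $\bar x$. Put $W=\operatorname{cl}(\varphi(V)+D)$ and assume that:*

- (i) *$W\cap B$ is convex along $\mathcal P$ for some open ball $B$ centered at $0$;*
- (ii) *$g'(\bar x;u_0)+s_0g(\bar x)\in-\operatorname{int}K$ for some $u_0\in E$ and $s_0\ge0$.*

*Then there is one pair $(\bar r,\bar v)\in Q^*\times K^*$, with $\bar r\neq0$ and $\langle\bar v,g(\bar x)\rangle=0$, such that $L'_{\bar r,\bar v}(\bar x;u)\ge0$ for all $u\in E$, and*

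$$L^{\circ\circ}_{\bar r,\bar v}(\bar x;u,u)\ge L''_{\bar r,\bar v}(\bar x;u)\ge0$$

*for every critical $u$ for which $\varphi''(\bar x;u)$ exists.*

*Proof.* Let $\Gamma$ be the set of all $z$ such that, for each $\varepsilon>0$, we have $t(z+\varepsilon e)\in W$ for all sufficiently small $t>0$.

This is a cone containing $0$, and $\Gamma+D\subset\Gamma$. It is closed by Lemma 2.1. Applying (i) to $t(z+\varepsilon e)$ and $t(z'+\varepsilon e)$ shows that it is convex along $\mathcal P$. As $W$ misses $-\operatorname{int}D$, we have $-e\notin\Gamma$. Thus $\Gamma$ is admissible. Moreover, because $e\in\operatorname{int}D$, a vector $z$ belongs to $\Gamma$ whenever $W$ contains a curve of the form $tz+o(t)$.

Recall that $-\varphi(\bar x)\in D$. For $u\in E$ and $s\ge0$, put $z=\varphi'(\bar x;u)+s\varphi(\bar x)$. For small $t>0$,

$$\varphi(\bar x+tu)-(1-ts)\varphi(\bar x)=tz+o(t)$$

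belongs to $W$. Hence $z\in\Gamma$.

By (ii) and Lemma 3.1, some $(\bar r,\bar v)\in D^*$ with $\bar r\ne0$ is nonnegative on $\Gamma$. The choice $u=0$, $s=1$ gives $\langle\bar v,g(\bar x)\rangle=0$. The choice $s=0$ gives the first order inequality.

Now let $u$ be critical, with $\varphi''(\bar x;u)$ defined, and choose $s$ so that $z\in-D$. Then $W$ also contains

$$\varphi(\bar x+tu)-(1-ts)\varphi(\bar x)-tz=\tfrac12t^2\varphi''(\bar x;u)+o(t^2).$$

Using $t^2/2$ as the parameter, we obtain $\varphi''(\bar x;u)\in\Gamma$. Therefore $L''_{\bar r,\bar v}(\bar x;u)\ge0$. The remaining inequality was noted in Section 2.3. □

Two questions remain open here. Our exact criterion covers only planes spanned by positive vectors, and we have not classified more general sets of directions. For constraint cones with empty interior, Theorem 3.3 gives only a sufficient condition.

**Resumo.** Estudamos um problema de otimização vetorial em espaços de Banach, com cones de interior não vazio e sob a condição de Slater. Exigimos que o cone imagem seja convexo apenas ao longo de uma família de planos gerados por vetores positivos e determinamos exatamente as famílias para as quais o teorema do ponto de sela continua válido. Com $p$ objetivos e $m$ restrições de desigualdade, o número mínimo de planos é $p+m-1$.

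**Palavras-chave.** Otimização multiobjetivo, pontos de sela, teoremas de alternativa, convexidade direcional.
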